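# Beyond Additive Conservation: Entropy Laws for Exact-Support Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator with little memory can meet a global constraint if it is handed one of many pre-shared plans. Zhang and Alanwar priced this exchange for additive budgets, where the selector rate is comparable to a spectral profile. Many constraints are not additive: brackets must nest, a loop must enclose zero area, a scratch tape must be restored. We determine the exchange for conservation laws with values in an arbitrary group. Let $H_n$ be the entropy of a product of $n$ letters. The least possible sum of memory bits and plan bits per $n$ letters lies between $H_n$ and $H_n+91(H_{2n}-H_n+1)$, for every group, letter law and $n$. As memory grows, the selector rate converges exactly to the Avez entropy, so memory can replace coordination if and only if the Poisson boundary is trivial. For symmetric walks on infinite groups, the rate is an inverse power of the width exactly when the group is virtually nilpotent. The spectral profile does not govern the general problem: it can tend to zero while the rate stays positive. We also prove a finite-length law for hidden Markov sources under arbitrary rectangular constraints, and find the sharp asymptotic rate $(\log_2k)^2/(2B)$ for $k\ge2$ bracket types and $B$ memory bits.

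## 1 Introduction

A head moves at random over a blank tape and toggles the cells it visits. Suppose we must generate its moves, one at a time, conditioned on the head returning home and the tape ending blank. A sampler that stores the whole tape can do this. A sampler with $B$ bits of memory needs a plan, chosen in advance, that settles what it cannot remember. How many plan bits does it need per move?

Zhang and Alanwar (2026) introduced this question and answered it for additive budgets. Their selector rate is comparable to the killed spectral profile of a lattice walk, and is of order $2^{-2B/r}$ at conservation rank $r$. Their construction cancels source and plan increments against each other, which uses commutativity. The tape constraint is an equation in a noncommutative group, and nested syntax is not a lattice constraint either.

We show that for every group the answer is determined by how fast the *entropy* of the conserved quantity grows. The tape shows how much this changes. The rate is of order $1/B$ on a line and $1/\log B$ on a plane. In three dimensions it stays above a positive constant however large $B$ is. The spectral profile tends to zero polynomially in $B$ in all three cases.

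The converse cuts an executor into independent blocks. The construction keeps the running product in a tube around a randomly drawn anchor, and draws a new anchor whenever the product escapes. The tube takes about $H_n$ bits of memory, but each new anchor costs only $O(H_{2n}-H_n+1)$ plan bits. The main difficulty is to keep this cost while respecting the width on every execution and without recording the escape times.

The paper makes three contributions.

- We prove an entropy law, with absolute constants, for every group-valued conservation law. Its converse also holds for plans that sometimes emit illegal words.
- We determine the coordination cost that no bounded memory removes, and characterize the symmetric walks for which the rate is a power of the width.
- We treat constraints with no group structure, obtaining an instance-wise law for rectangular constraints and the sharp asymptotic rate for typed brackets.

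Table 1 lists the resulting rates. All statements concern generation in a fixed order.

## 2 Entropy laws for coordination and memory

**Execution model.** We use the model of Zhang and Alanwar. An *executor* has finite state sets $Q_0,\dots,Q_m$ and an initial law. At time $t$ it draws a letter $x_t\in[q]$ and a state in $Q_t$ from a kernel that depends only on $t$ and the previous state. Its *width* is $\max_t|Q_t|$. A *plan* is an executor all of whose outputs are legal.

Let $K_m(B,\varepsilon)$ be the least number of plans of width at most $2^B$ that have a mixture within total variation (TV) $\varepsilon$ of the target $P_m$. The *selector rate* is
$$
\mathcal R(B)=\inf_{\varepsilon_m\downarrow0}\ \limsup_{m\to\infty}\frac1m\log K_m(B,\varepsilon_m).
$$
Logarithms are binary, and $m$ runs through an infinite set of admissible lengths.

**Group-valued conservation.** Attach to each letter $a$ an element $g_a$ of a group $G$, which we take to be generated by these elements. Let $X_1,X_2,\dots$ be iid with law $p$, and put $W_t=g_{X_1}\cdots g_{X_t}$. Fix sets $G_m\subseteq G$ such that $E_m=\{W_m\in G_m\}$ has probability $2^{-o(m)}$. The target is the law of $(X^m,W_m)$ given $E_m$. The executor draws a final token $w\in G$ from its last state, and its output is legal if $w=g_{x_1}\cdots g_{x_m}\in G_m$.

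If $G_m$ is a single point, the token is constant and can be ignored. With $G$ a lattice, this is the original problem. For a symmetric walk on any amenable group, one may take $G_m=\{\mathrm{id}\}$ along even $m$ (Kesten, 1959). The choice $G_m=G$ is always allowed, and asks for a random word followed by its checksum.

### 2.1 Core result: the entropy law

Put
$$
H_n=H(W_n),\qquad D_n=H_{2n}-H_n+1,\qquad h=\lim_{n\to\infty}H_n/n .
$$
The sequence $H_n$ is nondecreasing and concave (Kaimanovich and Vershik, 1983). The limit $h$ is the Avez entropy.

**Why entropy appears.** The products of successive blocks of $n$ letters carry $H_n$ bits each. They are all determined by the plan and the states at the block boundaries. Each state supplies at most $B$ bits, and the plan must supply the rest.

**Theorem 1 (Entropy law).** *For every group, letter law and endpoint sequence as above, and all $n\ge1$ and $B\ge0$,*
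$$
\mathcal R(B)\ge\frac{H_n-B}{n},\tag{1}
$$
$$
\mathcal R(H_n+16D_n)\le\frac{75D_n}{n}.\tag{2}
$$
*Moreover,*
$$
\lim_{B\to\infty}\mathcal R(B)=h.\tag{3}
$$
*Inequality (1) remains true if plans may emit illegal outputs. Proved in Apps. A–C.*

To see that the bounds match, apply (1) at scale $2n$. When $H_n\ge1$, it gives $\mathcal R(H_n-1)\ge D_n/(2n)$. So the frontier reaches a rate of order $D_n/n$ at memory $H_n+O(D_n)$. The theorem also gives
$$
H_n\ \le\ \inf_{B\ge0}\{B+n\mathcal R(B)\}\ \le\ H_n+91D_n .\tag{4}
$$
Thus the frontier determines the entropy sequence in turn. No constant depends on the group, the alphabet or the letter probabilities, and no symmetry is assumed.

**Proof roadmap.** The converse is the block argument above. Achievability reduces, by channel resolvability, to the following statement about unconditioned words.

**Proposition 1 (Random-anchor compiler).** *Fix $n$. For every $N$ there is a finite random variable $Z$, jointly distributed with $X^N$, that determines $W_N$ and satisfies*
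$$
I(X^N;Z)\le 75D_nN/n+o(N).
$$
*Every conditional law of $X^N$ given $Z$ is the output law of an executor of width at most $2^{H_n+16D_n}$.*

The compiler treats the current product as though it had been reached from an anchor $y$ by a walk of $n$ to $2n$ steps. It samples that walk afresh, sets $y$ accordingly, and stores only $y^{-1}W_t$. A martingale defines a tube in which this offset survives for $n$ more steps with constant probability. Naming the next anchor takes $H_n+O(D_n)$ bits. Of these, $H_n-O(D_n)$ are fresh randomness and carry no information about the word.

An exact escape time could cost $\log n$ bits, which is too much when $D_n$ is bounded. We instead record one marker in each phase, at an expected cost of at most 16 bits. The markers leave at most two candidate anchors at any time.

### 2.2 Structural consequence: when memory replaces coordination

The Avez entropy vanishes exactly when the Poisson boundary of the walk is trivial (Derriennic, 1980; Kaimanovich and Vershik, 1983). By (3), this is also exactly when bounded memory can make the selector rate arbitrarily small. The next result says how much memory that takes.

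**Corollary 1 (From entropy growth to selector rate).** *As $B\to\infty$:*

1. *If $H_n=\alpha\log n+O(1)$ with $\alpha>0$, then $\mathcal R(B)=\Theta(2^{-B/\alpha})$.*
2. *If $H_n=\Theta(n^\beta)$ with $0<\beta<1$, then $\mathcal R(B)=\Theta(B^{-(1-\beta)/\beta})$.*
3. *If $H_n=\Theta(n/\log n)$, then $\mathcal R(B)=\Theta(1/\log B)$.*

*Proof.* In case 1, $D_n=O(1)$. Use (2) with $n=\lfloor c2^{B/\alpha}\rfloor$ for a small constant $c$, and (1) with $n=\lceil C2^{B/\alpha}\rceil$ for a large constant $C$.

In the other cases, use $D_n\le H_n+1$. Apply (2) at the largest $n$ with $17H_n+16\le B$, and (1) at the least $n$ with $H_n\ge2B$. Both choices are of order $B^{1/\beta}$ in case 2 and $B\log B$ in case 3. The resulting bounds are $O(B/n)$ and $\Omega(B/n)$. ∎

The additive law for iid letters is case 1 with $\alpha=r/2$.

**Corollary 2 (Classification and examples).**

1. *Let $G$ be infinite and the step law symmetric. If $G$ is virtually nilpotent with growth degree $d$, then $\mathcal R(B)=\Theta(2^{-2B/d})$. Otherwise $2^{\gamma B}\mathcal R(B)\to\infty$ for every $\gamma>0$.*
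2. *For fair bits with the sums $\sum_tt^iX_t$, $0\le i<r$, fixed at a value of probability $2^{-o(m)}$, the rate is $\Theta(2^{-2B/r^2})$.*
3. *For the switch-walk-switch law on the lamplighter group $\mathbb Z_2\wr\mathbb Z^d$, the rate is $\Theta(1/B)$ if $d=1$ and $\Theta(1/\log B)$ if $d=2$. It has a positive limit if $d\ge3$. The killed spectral profile at width $2^B$ is $O(B^{-2/d})$.*
4. *For every $a\in(0,1]$, some symmetric walk has $\mathcal R(B)=\Theta(B^{-a})$.*

*Proved in App. D.*

Part 3 is the tape example. Parts 1 and 2 show that the number of conserved integers does not determine the exponent. For instance, a closed planar lattice path of zero signed area satisfies three integer equations. They form one equation in the Heisenberg group, which has growth degree four, so the rate is $\Theta(2^{-B/2})$.

| Constraint | $H_n$ | $\mathcal R(B)$ |
|---|---|---|
| Additive budget of rank $r$ (Zhang and Alanwar) | $\frac r2\log n+O(1)$ | $\Theta(2^{-2B/r})$ |
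| Symmetric walk, growth degree $d$ | $\frac d2\log n+O(1)$ | $\Theta(2^{-2B/d})$ |
| First $r$ positional moments | $\frac{r^2}2\log n+O(1)$ | $\Theta(2^{-2B/r^2})$ |
| Restore a line tape | $\Theta(\sqrt n)$ | $\Theta(1/B)$ |
| Restore a planar tape | $\Theta(n/\log n)$ | $\Theta(1/\log B)$ |
| Restore a tape of dimension at least 3 | $\Theta(n)$ | tends to $h>0$ |

*Table 1: Rates obtained from the entropy law.*

### 2.3 Secondary results: constraints without a group

Call $\mathcal L\subseteq[q]^m$ *rectangular* if, for each $t$, there are maps $c_t$ on prefixes of length $t$ and $c'_t$ on the remaining suffixes such that
$$
uv\in\mathcal L\iff c_t(u)=c'_t(v).
$$
This says that the prefix leaves exactly what the suffix needs. Group equations, linear codes, permutations and well-nested bracket words are all rectangular.

Take any executor of width $\sigma$ with a fixed initial state, such as a hidden Markov language model, and condition it on $\mathcal L$. Write $M_t$ for its state. Under the conditioned law, $Y_t=(c_t(X^t),M_t)$ is a Markov chain.

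Fix a threshold $A\ge0$ and start from $(s,y_s)=(0,Y_0)$. Declare a *checkpoint* at the first $t>s$ whose realized state $y_t$ satisfies
$$
P_m(Y_t=y_t\mid Y_s=y_s)<2^{-A},
$$
and continue from $(t,y_t)$. Let $J_A(\varepsilon)$ be the least $k\ge0$ such that the probability of more than $k$ checkpoints is at most $\varepsilon$.

**Theorem 2 (Finite-length checkpoint law).** *Put $b=\log(2q\sigma m)$. For $0<\varepsilon<1/2$ and $A>B+b$,*
$$
\log K_m(A,\varepsilon)\le(A+b)J_A(\varepsilon),
$$
$$
\log K_m(B,\varepsilon)\ge(A-B-b)J_A(2\varepsilon)-\log(1/\varepsilon).
$$
*The first bound is achieved by plans that list the checkpoints. Proved in App. E.*

In particular, listing checkpoints with memory $2(B+b)$ and error $2\varepsilon$ uses at most $3\log(K_m(B,\varepsilon)/\varepsilon)$ plan bits. One explicit rule therefore competes with the best library on every instance. For brackets we can find the leading constant.

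**Theorem 3 (The cost of nesting).** *For the uniform law on well-nested words with $k\ge2$ bracket types,*
$$
\mathcal R(B)=(1+o(1))\frac{(\log k)^2}{2B}\qquad(B\to\infty).
$$
*Also, $\mathcal R(B)=O(1/B)$ for every probabilistic context-free grammar in Greibach normal form whose mean matrix is irreducible with Perron root one, conditioned on lengths $m$ of probability $2^{-o(m)}$. Proved in App. F.*

Under an additive budget, a constant number of extra memory bits halves the rate. With nested brackets, halving the rate requires asymptotically doubling the memory.

**Scope.** Transition tables are read-only and are not charged. Theorem 1 locates the frontier within a memory window of size $O(D_n)$. We deduce constant-factor estimates at the same $B$ only under regular entropy growth, as in Corollary 1, or when $h>0$. We do not determine the speed of convergence in (3) when $h>0$, or the leading constant for additive budgets.

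## 3 Related work and conclusion

**Sampling with bounded memory.** Single executors are the small-space sources of Kamp et al. (2011) and Chattopadhyay et al. (2022). The closest work is Zhang and Alanwar (2026). From them we take the model and the observation that a live state determines the conserved quantity. We also follow their method of turning posteriors into plans through resolvability (Han and Verdú, 1993). Their multinomial weights are an abelian precedent for our offset law. The new ingredients are the entropy characterization, the stopped random anchors and the markers.

**Entropy on groups.** That small entropy doubling forces a law to be nearly flat goes back to Tao (2010); see also Green et al. (2023) and, for noncommutative groups, Blachar (2026). Lemma C.1 is a version of this principle. Lemma C.4 adapts the entropic Ruzsa triangle inequality (Ruzsa, 2009; Tao, 2010) to a stopping time. The entropy estimates in Table 1 are classical.

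**Phases and brackets.** Rectangular codes come from trellis theory (Kschischang, 1996). The phase argument in Theorem 2 is modeled on those for input/output complexity and paging (Hong and Kung, 1981; Sleator and Tarjan, 1985). Memory bounds for brackets are known for streaming recognition (Magniez et al., 2014) and for bounded-depth generation (Hewitt et al., 2020). Neither setting has a plan library.

**Conclusion.** The exchange between coordination and memory is governed by the entropy growth of the conserved quantity. The linear part of that growth must be paid in plan bits, and the remainder can be traded for memory.

---

# Appendix

**Claim-to-proof index.** App. B proves (1). App. C proves Proposition 1 and then derives (2) and (3), using the two lemmas of App. A. App. D proves Corollary 2. Apps. E and F prove Theorems 2 and 3 and do not use the compiler.

## A Conditioning and covering

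**Lemma A.1 (Restriction to a tube).** *Let an executor have states $\Theta_0,\dots,\Theta_m$. Conditioned on an event $\bigcap_t\{\Theta_t\in A_t\}$ of positive probability, its output law is that of an executor of width at most $\max_t|A_t|$.*

*Proof.* Put $\beta_t(\theta)=P\{\Theta_s\in A_s\text{ for all }s\ge t\mid\Theta_t=\theta\}$. Multiply the initial law by $\beta_0$ and normalize. Multiply the probability of each transition $\theta\to(x,\theta')$ at time $t$ by $\beta_t(\theta')/\beta_{t-1}(\theta)$. The new kernels are stochastic and use only states with $\beta_t>0$, which lie in $A_t$. Their product telescopes to the conditioned path law. ∎

We use the following one-shot resolvability bound (Han and Verdú, 1993; Zhang and Alanwar, 2026, Eq. (P)). For a finite pair $(Z,X)$, a real $u$ and an integer $K\ge1$, there are $z_1,\dots,z_K$ in the support of $Z$ with
$$
d_{\rm TV}\Big(\frac1K\sum_iP_{X|z_i},\,P_X\Big)\le P\Big\{\log\frac{P(X\mid Z)}{P(X)}>u\Big\}+\frac12\sqrt{\frac{2^u}K}.\tag{5}
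$$

**Lemma A.2 (One block suffices).** *Let $Z$ be a finite random variable, jointly distributed with $X^N\sim p^{\otimes N}$, that determines $W_N$. Suppose every conditional law of $X^N$ given $Z$ has an executor of width at most $2^B$. Then $\mathcal R(B)\le I(X^N;Z)/N$.*

*Proof.* Put $I=I(X^N;Z)$ and $k=\lfloor m/N\rfloor$. Use independent copies of the pair on the $k$ full blocks. Let $\mathbf Z$ consist of the $k$ copies of $Z$ and the leftover letters.

Since $\mathbf Z$ determines $W_m$, conditioning on $E_m$ changes the law of $\mathbf Z$ but not the laws $P(\cdot\mid\mathbf Z)$. Each of these has width at most $2^B$, by running the block executors in succession. Each one that survives the conditioning is a plan, with a constant final token.

The information density of the conditioned pair is that of the unconditioned pair plus $\log P(E_m)\le0$. The unconditioned density is a sum of $k$ bounded iid terms of mean $I$, plus a bounded term. For fixed $\gamma>0$, it exceeds $k(I+\gamma)$ with probability $2^{-\Omega(m)}$. This still tends to zero after division by $P(E_m)$. Apply (5) with $u=k(I+\gamma)$ and $K=\lceil2^{k(I+2\gamma)}\rceil$, and let $\gamma\downarrow0$. ∎

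## B The entropy converse

**Lemma B.1 (An almost fixed product).** *Let $\Xi_1,\dots,\Xi_\ell$ be independent elements of a countable group, and put $\eta=P\{\Xi_1\cdots\Xi_\ell\ne\mathrm{id}\}$. Then $(\Xi_1,\dots,\Xi_\ell)$ has an atom of mass at least $1-2\eta$.*

*Proof.* The variables $\Pi_i=\Xi_1\cdots\Xi_i$ and $\Pi'_i=(\Xi_{i+1}\cdots\Xi_\ell)^{-1}$ are independent and agree with probability $1-\eta$. Hence $\Pi'_i$ has an atom $\pi_i$ of mass at least $1-\eta$.

Let $\tau$ be the first $i$ with $\Pi_i\ne\pi_i$, with $\tau=\infty$ if there is none. On each of the disjoint events $\{\tau=i,\ \Pi'_i=\pi_i\}$, the full product is not the identity. Independence gives $(1-\eta)P(\tau<\infty)\le\eta$, so $P(\tau<\infty)\le2\eta$. On $\{\tau=\infty\}$ every $\Xi_i$ is determined. ∎

*Proof of (1).* Consider a mixture of $K$ arbitrary executors of width at most $2^B$, within TV $\varepsilon\le1/4$ of $P_m$. Put $k=\lfloor m/n\rfloor$. Conditioning on the executor and on its states at times $n,2n,\dots,kn$ splits the mixture into at most $K2^{Bk}$ components.

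Within a component, the $k$ block products and the last factor $g_{x_{kn+1}}\cdots g_{x_m}w^{-1}$ are independent. Averaged over components, their product differs from the identity with probability at most $\varepsilon$. By Lemma B.1, some set $\Sigma$ of at most $K2^{Bk}$ sequences of block products has mixture mass at least $1-2\varepsilon$. Its target mass is therefore at least $1-3\varepsilon$.

Before conditioning on $E_m$, the block products are iid with entropy $H_n$. Fix $\gamma>0$. By Hoeffding's inequality, the sequences of probability greater than $2^{-k(H_n-\gamma)}$ have total mass $2^{-\Omega(m)}$. Hence
$$
(1-3\varepsilon)P(E_m)\le K2^{-k(H_n-B-\gamma)}+2^{-\Omega(m)}.
$$
Use $P(E_m)=2^{-o(m)}$, take rates, and let $\gamma\downarrow0$. ∎

## C The random-anchor compiler

Fix $n$. Write $\mu_k$ for the law of $W_k$, and put
$$
\imath_k=-\log\mu_k,\qquad \delta=4(H_{2n}-H_n)+1=4D_n-3 .
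$$

### C.1 Flatness and tubes

**Lemma C.1 (Flatness).** *For $n\le k\le4n$, we have $\mathbb E(\imath_k(W_k)-H_n)_+\le\delta$. Every probability law $\nu\le2\mu_k$ satisfies $|\mathbb E_\nu\imath_k-H_n|\le2\delta$.*

*Proof.* Let $U\sim\mu_k$ and $V\sim\mu_n$ be independent. Translations are bijections of $G$, so both $\mu_{k+n}(UV)/\mu_k(U)$ and $\mu_{k+n}(UV)/\mu_n(V)$ have expectation at most one. Hence
$$
\mathbb E\,2^{\max\{\imath_k(U),\imath_n(V)\}-\imath_{k+n}(UV)}\le2 .
$$
Two applications of Jensen's inequality give
$$
\mathbb E\max\{\imath_k(U),H_n\}\le\mathbb E\max\{\imath_k(U),\imath_n(V)\}\le H_{k+n}+1 .
$$
By monotonicity and concavity, $H_{k+n}+1\le H_{5n}+1\le H_n+\delta$. This bounds the positive part of $\imath_k(U)-H_n$. Its negative part has no larger mean, because $H_k\ge H_n$. Passing to $\nu$ at most doubles each mean. ∎

Let $F=\{w:\imath_{3n}(w)\le H_n+4\delta\}$. Then $|F|\le2^{H_n+4\delta}$, and Markov's inequality gives $\mu_{3n}(F)\ge3/4$. For $n\le k\le3n$, define
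$$
\phi_k(w)=P\{wW_{3n-k}\in F\},\qquad T_k=\{\phi_k>\tfrac14\},\qquad C_k=\{\phi_k\ge\tfrac12\}.
$$
Since $\sum_w\phi_k(w)=|F|$, we have $|T_k|\le4|F|$.

The identity $\phi_k(w)=\mathbb E\,\phi_{k+1}(wg_{X_1})$ makes $\phi_k(W_k)$ a martingale. It takes values in $[0,1]$ and has mean at least $3/4$, so $\mu_k(C_k)\ge1/2$. Put
$$
\nu_k=\mu_k(\,\cdot\mid C_k)\le2\mu_k .
$$

### C.2 Phases

Run the walk for all positive times and set $\tau_0=0$. Phase $j$ starts at time $\tau_j$ and is defined as follows.

1. Let $s_j\in n\mathbb Z$ be the number for which $k_j=\tau_j-s_j$ lies in $[n,2n)$.
2. Draw $U_j\sim\nu_{k_j}$ with fresh randomness, and set the *anchor* $y_j=W_{\tau_j}U_j^{-1}$.
3. For $t\ge\tau_j$, call $t-s_j$ the *age* and $y_j^{-1}W_t$ the *offset* of this anchor.
4. Let $\tau_{j+1}$ be the first $t>\tau_j$ at which the age is $3n$ or the offset lies outside $T_{t-s_j}$.

Phase $j$ is *active* on $[\tau_j,\tau_{j+1})$. Its offset lies in $T_{t-s_j}$ throughout this interval. Write $k'_j=\tau_{j+1}-s_j$ for the exit age, and note that $d_j=(s_{j+1}-s_j)/n\in\{0,1,2\}$.

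Let $\mathcal F_j$ be the history up to time $\tau_j$, before $U_j$ is drawn. The strong Markov property gives the following fact, which includes ages beyond the end of the phase.

> **(∗)** Given $\mathcal F_j$, the offsets of anchor $j$ at ages $k\ge k_j$ have the law of $(W_k)_{k\ge k_j}$ conditioned on $W_{k_j}\in C_{k_j}$. This law is at most twice the unconditioned law.

Along the offsets, $\phi$ is a martingale starting at a value of at least $1/2$. If $k'_j<3n$, it ends at a value of at most $1/4$. By optional stopping, this has probability at most $2/3$. Otherwise the phase lasts more than $n$ steps. Thus $\mathbb E[\tau_{j+1}-\tau_j\mid\mathcal F_j]\ge n/3$.

Put $J=\max\{j:\tau_j\le N\}$. Then $\{j\le J\}\in\mathcal F_j$ and $\tau_{J+1}\le N+2n$. Summing over phases gives
$$
\mathbb E(J+1)\le3(N+2n)/n .\tag{6}
$$

### C.3 Markers

Define a nondecreasing clock by $\kappa(k)=\mathbb E\,\phi_k(W_k)^2$ for $n\le k<3n$, and $\kappa(3n)=2$. For each integer $\lambda\ge0$ and each multiple $\xi$ of $2^{-\lambda}$ in $[\kappa(n),2)$, place mass $4^{-\lambda-1}$ on the age $\max\{k:\kappa(k)\le\xi\}$. Call the resulting measure $\omega$. Its total mass is at most $\sum_\lambda2^{\lambda+1}4^{-\lambda-1}=1$.

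Rank the ages in $[n,3n)$ by their $\omega$-mass, with larger mass ranked higher and ties broken by a fixed rule. The *marker* $f_j$ is the time in $[\tau_j,\tau_{j+1})$ whose age has the highest rank.

**Lemma C.2 (Marker cost).** $\mathbb E[-\log\omega(f_j-s_j)\mid\mathcal F_j]\le16$.

*Proof.* Put $\Gamma=\kappa(k'_j)-\kappa(k_j)$. For $0\le x<1$, let $k^*$ be the last age with $\kappa(k^*)\le\kappa(k_j)+x$. Then $k^*<3n$. If $\Gamma\le x$, the martingale falls by at least $1/4$ between ages $k_j$ and $k^*$. Under the unconditioned law, its increment between these ages has variance $\kappa(k^*)-\kappa(k_j)\le x$. Kolmogorov's maximal inequality and (∗) give
$$
P\{\Gamma\le x\mid\mathcal F_j\}\le32x .
$$
In particular, $\Gamma>0$ almost surely. Let $\lambda\ge0$ be the least integer with $2^{-\lambda}\le\Gamma$. Then
$$
\mathbb E[\lambda\mid\mathcal F_j]\le\sum_{i\ge0}\min\{1,2^{5-i}\}=7 .
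$$
The interval $[\kappa(k_j),\kappa(k'_j))$ contains a multiple of $2^{-\lambda}$, and the corresponding age lies in $[k_j,k'_j)$. So $\omega(f_j-s_j)\ge4^{-\lambda-1}$, and the expected cost is at most $2\cdot7+2$. ∎

### C.4 The plan and its width

Define
$$
Z^0=\big(J,\ (s_j,y_j)_{j\le J},\ (f_j)_{j<J}\big),\qquad Z=(Z^0,W_N).
$$
The plan does not list the times $\tau_j$.

**Lemma C.3 (Width).** *Every conditional law of $X^N$ given $Z$ has an executor of width at most $8|F|\le2^{H_n+16D_n}$.*

*Proof.* The construction is itself an executor with state $\Theta_t=(j,s_j,y_j,W_t)$, where $j$ is the active phase. Fix a value $z$ of positive probability. Let $A_t$ consist of the states $(j,s,y,w)$ that satisfy the following conditions, with $J$, $s_i$, $y_i$ and $f_i$ read from $z$.

- (a) $j\le J$, $(s,y)=(s_j,y_j)$, $n\le t-s<3n$, and $y^{-1}w\in T_{t-s}$.
- (b) For every $i<J$: if $t\le f_i$ then $j\le i$, and if $t\ge f_i$ then $j\ge i$.
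- (c) If $j<J$, the age $t-s_j$ does not outrank $f_j-s_j$.
- (d) If $t=N$, then $j=J$ and $w$ is the listed endpoint.

These conditions hold at all times when $Z=z$. Conversely, suppose they hold at all times. The phase index starts at zero and rises by at most one per step. So (a) and (d) force the listed values of $J$, of every $(s_j,y_j)$, and of the endpoint. By (b), phase $i$ is active at time $f_i$, and by (c) that time is its marker. Hence
$$
\{Z=z\}=\bigcap_{t\le N}\{\Theta_t\in A_t\}.
$$
Condition (b) leaves at most two values of $j$ at each time. For each of them, (a) leaves at most $4|F|$ states. Lemma A.1 applies, and $\log(8|F|)\le H_n+4\delta+3\le H_n+16D_n$. ∎

### C.5 Information cost

For $d\in\{0,1,2\}$, define a probability law on $G$ by
$$
\rho_d(a)=\sum_w\mu_{4n}(aw)\,\mu_{(4-d)n}(w).
$$
Put $a_j=y_j^{-1}y_{j+1}$.

**Lemma C.4 (Anchor cost).**
$$
\mathbb E\Big[\log\frac{\nu_{k_{j+1}}(U_{j+1})}{\rho_{d_j}(a_j)}\ \Big|\ \mathcal F_j\Big]\le6\delta+1 .
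$$

*Proof.* Look ahead to time $t^*=s_j+4n$. Put $c=t^*-\tau_{j+1}\ge n$ and $V=W_{\tau_{j+1}}^{-1}W_{t^*}$. Given $\mathcal F_{j+1}$ and $U_{j+1}$, the variable $V$ has law $\mu_c$. At time $t^*$, the offsets of anchors $j$ and $j+1$ are
$$
O=a_jU_{j+1}V,\qquad O'=U_{j+1}V .
$$
Their ages are $4n$ and $(4-d_j)n$. Substituting $w=U_{j+1}v$ in the definition of $\rho_{d_j}$, and keeping only $v$ in the support of $\mu_c$, gives
$$
\rho_{d_j}(a_j)\ge\mathbb E_V\Big[\frac{\mu_{4n}(O)\,\mu_{(4-d_j)n}(O')}{\mu_c(V)}\Big].
$$
By Jensen's inequality,
$$
-\log\rho_{d_j}(a_j)\le\mathbb E_V\big[\imath_{4n}(O)+\imath_{(4-d_j)n}(O')\big]-H_c .
$$
By (∗), the law of $O$ given $\mathcal F_j$ is at most $2\mu_{4n}$. The shift $d_j$ is $\mathcal F_{j+1}$-measurable, so the law of $O'$ given $\mathcal F_{j+1}$ is at most $2\mu_{(4-d_j)n}$. Lemma C.1 and $H_c\ge H_n$ now give
$$
\mathbb E[-\log\rho_{d_j}(a_j)\mid\mathcal F_j]\le H_n+4\delta .
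$$
Finally, $\log\nu_k\le1-\imath_k$, so Lemma C.1 also gives
$$
\mathbb E[\log\nu_{k_{j+1}}(U_{j+1})\mid\mathcal F_{j+1}]\le1-H_n+2\delta .
$$
Add the last two bounds. ∎

*Proof of Proposition 1.* Given $X^N$, the variable $Z^0$ and the sequence $(U_0,\dots,U_J)$ determine each other, because each anchor and the walk determine the next exit time. Hence
$$
P(Z^0\mid X^N)=\prod_{j\le J}\nu_{k_j}(U_j).
$$
Since $0\le J\le N$, $s_0=-n$ and $y_0=U_0^{-1}$, the function
$$
\Psi(Z^0)=\frac{\nu_n(y_0^{-1})}{N+1}\prod_{j<J}\frac{\omega(f_j-s_j)\,\rho_{d_j}(a_j)}3
$$
has total mass at most one. Nonnegativity of relative entropy gives
$$
I(X^N;Z^0)\le\mathbb E\log\frac{P(Z^0\mid X^N)}{\Psi(Z^0)}=\log(N+1)+\mathbb E\sum_{j<J}\zeta_j,
$$
where
$$
\zeta_j=\log\frac{3\,\nu_{k_{j+1}}(U_{j+1})}{\omega(f_j-s_j)\,\rho_{d_j}(a_j)} .
$$
Lemmas C.2 and C.4 give $\mathbb E[\zeta_j\mid\mathcal F_j]\le6\delta+19\le25D_n$. The $\zeta_j$ take values in a finite set that does not depend on $j$ or $N$, so adding the term $j=J$ changes the sum by $O(1)$. Since $\{j\le J\}\in\mathcal F_j$, inequality (6) yields
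$$
I(X^N;Z^0)\le75D_nN/n+O(\log N).
$$
Given $Z^0$, the endpoint $W_N$ has at most $4|F|$ values. Appending it therefore costs $O(1)$ bits. Lemma C.3 gives the width. ∎

*Proof of (2) and (3).* Combine Proposition 1 with Lemma A.2 and let $N\to\infty$. This gives (2).

Letting $n\to\infty$ in (1) gives $\mathcal R(B)\ge h$ for all $B$. For the reverse bound, apply Lemma A.2 with $Z=W_N$. Every law on $[q]^N$ has an executor of width $q^N$, so $\mathcal R(N\log q)\le H_N/N$. Since $\mathcal R$ is nonincreasing, (3) follows. ∎

## D Entropy estimates for the examples

**Polynomial growth.** Suppose $G$ is virtually nilpotent, so that balls of radius $R$ have size $\Theta(R^d)$. A symmetric, finitely supported, generating step law satisfies
$$
\mu_n(w)\le Cn^{-d/2}e^{-|w|^2/(Cn)},
$$
where $|w|$ is word length (Hebisch and Saloff-Coste, 1993). This gives $H_n\ge\frac d2\log n-O(1)$ and $\mathbb E|W_n|^2=O(n)$. Gibbs' inequality gives the matching bound
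$$
H_n\le\frac{\mathbb E|W_n|^2}n+\log\sum_w2^{-|w|^2/n}\le\frac d2\log n+O(1).
$$
Corollary 1 applies.

If $G$ is not virtually nilpotent, then $H_n/\log n\to\infty$. This is a known consequence of Gromov's theorem; see Blachar (2026, Corollary 1.5). For each $\alpha>0$, inequality (1) with $n=\lceil2^{B/\alpha}\rceil$ then gives $\mathcal R(B)=\Omega(2^{-B/\alpha})$. This proves part 1 of Corollary 2.

**Positional moments.** Let $\mathbb Z$ act on $\mathbb Z[z]/(z^r)$ by multiplication by $1+z$. In the semidirect product, take $g_x=(x,1)$ for $x\in\{0,1\}$. Then $W_n$ records the sums $\sum_t\binom{t-1}iX_t$ for $i<r$, which are equivalent to the power sums. The $i$th sum has variance $O(n^{2i+1})$, so
$$
H_n\le\sum_{i<r}(i+\tfrac12)\log n+O(1)=\tfrac{r^2}2\log n+O(1).
$$

For the lower bound we use the level-set method of Halász (1977). Put $P_\theta(t)=\sum_{i<r}\theta_i\binom ti$ and $\Phi(\theta)=\sum_{0\le t<n}\|P_\theta(t)\|^2$, where $\|\cdot\|$ is distance to the nearest integer. Fourier inversion and $|\cos\pi x|\le e^{-\|x\|^2}$ give
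$$
\max_w\mu_n(w)\le\int_{[0,1)^r}e^{-\Phi(\theta)}\,d\theta .
$$
Suppose $\Phi(\theta)\le u$, where $1\le u\le r^2\ln n+1$ and $n$ is large. Then $\|P_\theta(t)\|<2^{-r-1}$ on a run of $\Omega(n/u)$ consecutive integers. On that run, the $r$th differences of the signed fractional parts are integers of modulus less than one, so they vanish. The fractional parts therefore agree there with some $P_{\theta'}$. The polynomial $P_\theta-P_{\theta'}$ is integral at $r$ consecutive integers, so $\theta'\equiv\theta\pmod{\mathbb Z^r}$.

Interpolation at well-separated points of the run gives $|P'_{\theta'}|=O(u^r/n)$ on $[0,n]$. If $|P_{\theta'}|$ reached $1/2$ on $[0,n-1]$, it would lie in $[1/4,1/2]$ at $\Omega(n/u^r)$ integers. This contradicts $\Phi(\theta)\le u$. Hence $\sum_tP_{\theta'}(t)^2\le u$.

This ellipsoid has volume $O(u^{r/2}n^{-r^2/2})$. Indeed, in the coordinates $n^{i+1/2}\theta'_i$, its Gram matrix converges to a positive definite matrix. Summing over integer levels $u$ bounds the integral by $O(n^{-r^2/2})$. Thus $H_n=\frac{r^2}2\log n+O(1)$, which proves part 2.

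**Lamplighters.** A step toggles the current cell with probability $1/2$, moves to a uniform neighbor, and toggles the new cell with probability $1/2$. Let $R_n$ be the set of visited cells. Given the head's path, the lamps on $R_n$ are independent fair bits, so $H_n\ge\mathbb E|R_n|$. A depth-first tour describes the connected set $R_n$ in $O(|R_n|)$ bits, and $O(|R_n|)$ further bits describe the lamps and the head. Hence $H_n=\Theta(\mathbb E|R_n|)$.

The expected range has order $\sqrt n$ for $d=1$, $n/\log n$ for $d=2$, and $n$ for $d\ge3$ (Dvoretzky and Erdős, 1951). Corollary 1 and (3) give the rates.

With $T$ the step operator, the killed profile at width $S$ is the infimum of $\langle f,(I-T^*T)f\rangle/\|f\|^2$ over $|\operatorname{supp}f|\le S$. Let $f$ equal $\prod_i\sin(\pi x_i/\ell)$ when the head position $x$ and all lit lamps lie in $[0,\ell]^d$, and zero otherwise. Its Rayleigh quotient for $I-T$ is $1-\cos(\pi/\ell)$. By symmetry, $I-T^*T\preceq2(I-T)$. The support of $f$ has size $2^{O(\ell^d)}$, which gives the bound $O(B^{-2/d})$ in part 3.

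**Intermediate exponents.** For every $\beta\in[1/2,1)$, there is a symmetric finitely supported walk with $H_n=\Theta(n^\beta)$ (Amir and Virág, 2017, Theorem 3). Taking $\beta=1/(1+a)$ in Corollary 1 proves part 4. ∎

## E The checkpoint law

**The chain.** Under the base law, past and future are independent given $M_t$. Legality together with $c_t(u)=c$ is the product condition $c_t(u)=c$, $c'_t(v)=c$. So under the target, past and future are independent given $Y_t$. Earlier values of $Y$ are functions of the past, and later values are functions of the future through the maps $c'_s$. Thus $(X_t,Y_t)$ is an executor.

Suppose $c_t(u)=c_t(u')$ and $uav\in\mathcal L$ for a letter $a$. Then $u'av\in\mathcal L$, and so $c_{t+1}(ua)=c'_{t+1}(v)=c_{t+1}(u'a)$. Hence each state has at most $q\sigma$ successors.

**Upper bound.** Record the times and states of the checkpoints. Given the last checkpoint, at most $2^A$ states pass the threshold at any one time. The next checkpoint state is a successor of such a state, so each entry of the record has at most $mq\sigma2^A$ possible values. There are therefore at most $2^{(A+b)k}$ records with at most $k$ entries.

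A record fixes $Y_t$ at its checkpoints. At every other time it says exactly that $Y_t$ lies in the corresponding threshold set. Lemma A.1 turns its conditional law into a plan of width at most $2^A$. Conditioning the target on having at most $J_A(\varepsilon)$ checkpoints changes it by at most $\varepsilon$ in TV. This proves the first bound.

**Lower bound.** Fix a plan of width at most $2^B$, and choose one possible continuation $v$ from each reachable state at time $t$. Every prefix $u$ that reaches this state has $c_t(u)=c'_t(v)$. So whenever the target word lies in the plan's support, $Y_t$ lies in a fixed set of at most $\sigma2^B$ states.

Sum over the times and states of the first $k$ checkpoints. By the Markov property, each choice has probability at most $2^{-Ak}$. Hence
$$
P_m\{X^m\text{ is in the plan's support and there are at least }k\text{ checkpoints}\}\le(m\sigma2^{B-A})^k .
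$$
For $k=J_A(2\varepsilon)$, the probability of at least $k$ checkpoints exceeds $2\varepsilon$. The supports of an $\varepsilon$-accurate library of $K$ plans cover mass at least $1-\varepsilon$. Therefore $\varepsilon\le K2^{-(A-B-b)k}$. ∎

## F Brackets and grammars

A uniform bracket word consists of a *shape*, its height path, together with independent uniform types for its matched pairs. The shape is a simple random walk conditioned on an event of probability $\Theta(m^{-3/2})$. Events that are exponentially unlikely for the walk are therefore negligible for the shape. The language is rectangular, and $Y_t$ is the stack of open brackets.

Call an up-step *$M$-high* if the walk climbs $M$ further levels before returning to the level from which that step began. We use the following fact.

> **(†)** For fixed $M$ and $\gamma>0$, the number of $M$-high up-steps among the first $s$ steps of a simple random walk is within $\gamma s$ of $s/(2(M+1))$, except with probability $2^{-\Omega(s)}$.

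The mean follows from gambler's ruin. The indicator of an $M$-high up-step lies between two functions of a bounded window of steps, whose means can be made arbitrarily close. Hoeffding's inequality, applied along residue classes, gives the concentration.

**Converse.** Put $M=\lceil B/\log k\rceil$, and fix a shape with $V$ up-steps that are $M$-high. These correspond to the pairs of height at least $M$ in the nesting forest, where a leaf has height zero.

Link each non-leaf pair to one child of maximal height. This partitions the pairs into chains, and a chain of $s$ pairs has heights $s-1,\dots,0$. Suppose $J$ chains have more than $M$ pairs, and that they contain $U$ pairs in total. Then $U-MJ=V$.

Just after the leaf of a chain opens, the whole chain is on the stack. As in App. E, a plan allows at most $2^B\le k^M$ stacks at each of these $J$ times. It therefore covers at most a fraction $k^{MJ-U}=k^{-V}$ of the type assignments for this shape. By (†), $V\ge m/(2(M+1))-\gamma m$ with probability tending to one. A union bound over plans gives
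$$
\mathcal R(B)\ge\frac{\log k}{2(\lceil B/\log k\rceil+1)} .\tag{7}
$$

**Construction.** Fix integers $\ell\ge2$ and $M\ge1$. The *coarse height* starts at zero and changes from $j$ to $j\pm1$ when the true height reaches $(j\pm1)\ell$. While it equals $j$, the true height lies strictly between $(j-1)\ell$ and $(j+1)\ell$.

For $i\ge1$, *band* $i$ consists of stack positions $(i-1)\ell+1,\dots,i\ell$. Its contents do not change between a coarse up-step $i\to i+1$ and the matching coarse down-step. The plan records the times and directions of all coarse steps. For each coarse up-step $i\to i+1$ with $i\ge1$ that is $M$-high for the coarse walk, it also records the contents of band $i$.

At coarse height $j$, every band $i\le j-1-M$ is recorded. Fewer than $(M+2)\ell$ symbols lie above those bands, so at most $k^{(M+2)\ell}$ stacks are possible. A record is equivalent to separate restrictions on the stack at each time, namely on its height and on its recorded bands. Lemma A.1 gives a plan with $(M+2)\ell\log k$ memory bits.

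For the unconditioned walk, the coarse steps form a simple random walk, and their durations are iid with mean $\ell^2$. Put $s=\lceil(1+\gamma)m/\ell^2\rceil$. Apart from a negligible event, there are at most $s$ coarse steps. By (†), at most $(1+\gamma)s/(2(M+1))$ of them are $M$-high. The number of such records is at most
$$
(2em/s)^s\;k^{\ell(1+\gamma)s/(2(M+1))}.
$$
Letting $\gamma\downarrow0$ gives
$$
\mathcal R\big((M+2)\ell\log k\big)\le\frac{\log k}{2(M+1)\ell}+\frac{\log(2e\ell^2)}{\ell^2}.
$$
Take $\ell=\lceil B^{2/3}\rceil$ and $M+2=\lfloor B/(\ell\log k)\rfloor$. The right side is then $(1+o(1))(\log k)^2/(2B)$, which matches (7).

**Critical grammars.** In Greibach normal form, each step of a leftmost derivation emits one letter and replaces the top nonterminal of a stack by a bounded string of nonterminals. Weight the nonterminals by the positive right Perron vector of the mean matrix. The total stack weight is then a martingale with bounded increments, stopped when the stack empties.

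Record the time and the stack whenever the weight has moved by at least $\ell$ since the last recorded time. Between recorded times, only the top $O(\ell)$ symbols change, so $2^{O(\ell)}$ stacks are possible. Both the record and the requirement that the stack first empty at time $m$ are separate restrictions on the stack at each time. Lemma A.1 gives plans with $O(\ell)$ memory bits.

By Kolmogorov's inequality, for a small constant $c$, each interval between recorded times ends within $c\ell^2$ steps with conditional probability at most $1/2$. So there are $O(m/\ell^2)$ entries by time $m$, except with probability $2^{-\Omega(m)}$. This exception remains negligible after conditioning on the length. The recorded stacks take $O(m/\ell)$ bits in total, and their times take $O(m\ell^{-2}\log\ell)$ bits. Choosing $\ell=\Theta(B)$ gives $\mathcal R(B)=O(1/B)$. ∎
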